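# Weights irregularity for residual neural networks at the critical learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a tanh residual network of depth $L$ with residual scaling $1/L$. Susanna proved that, from a regular initialization, $O(\log L)$ steps of gradient descent with learning rate $L^{1-\rho}$, $\rho>0$, keep the 1-variation of the weights bounded in $L$. We show that this fails at learning rate $\kappa L$, for suitable data and a suitable large constant $\kappa$, even though the weights stay bounded for all time. For an open set of problems in width two with the mean squared error, training from zero reaches 1-variation at least $cL/\log L$ within $4\log L$ steps. From a small independent random initialization it reaches the maximal order $L$, with high probability. An explicit example in width one, with three data points and the Huber loss, reaches $cL^{1/4}$.

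## Chapter 1. Introduction

Skip connections made it possible to train networks with hundreds of layers [7]. They also suggested reading the forward pass as the Euler scheme of a differential equation [6]. In this reading the weights are samples of a path indexed by depth, so one wants to know whether they are still regular after training.

The question was studied numerically in [4]. For the residual scaling $L^{-1/2}$ and nearly orthogonal data, Cont, Rossier and Xu [5] showed that a suitably strong scaling limit of the trained weights has finite 2-variation. Linear networks were treated in [13]. Susanna [14] considered the scalings $L^{-\alpha}$ with $\alpha>1/2$, normalized data and a general loss, and proved that the 1-variation stays bounded for $O(\log L)$ steps. For $\alpha=1$ the argument allows learning rates $L^{1-\rho}$ with any $\rho>0$. The experiments in [14, Section 4.2.1], with $\alpha$ close to 1, show a slow increase of the 1-variation at the borderline rate, and are read there as a sign of tightness.

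The borderline rate $\kappa L$ is the one at which each layer moves by order one. In this regime the general upper bounds are exponential in the training time. Marion, Wu, Sander and Biau [11] prove such a bound for clipped gradient flow and observe much slower growth numerically. They obtain uniformity in time under a Polyak–Łojasiewicz condition. Chizat [3, Section 5] proves an exponential bound for gradient descent on the infinite-depth model. The more recent limit theorems of [1] concern a fixed number of steps. We know of no published matching lower bound.

We show that, for gradient descent with $\alpha=1$ and suitably chosen data and $\kappa$, the exponential growth does occur.

1. In width two with the mean squared error, every increment between consecutive layers grows exponentially, even from zero initialization. At some step $t\le4\log L$, at least $L/(2\log L)$ increments are of order one (Theorem 3.3.2).
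2. With a small independent random initialization, a positive proportion of the increments are simultaneously of order one, with high probability (Theorem 3.4.1).
3. Exponential growth already occurs in width one, with three explicit data points, the Huber loss and arbitrarily small weights (Theorem 3.5.1).

In all three cases the weights are bounded uniformly in depth and training time. The learning rates are large enough that gradient descent oscillates. We make no claim about gradient flow or small steps.

Large steps are known to make gradient descent chaotic in *training time* [2, 10]. Here this chaos is converted into oscillation in *depth*. The main tool is Proposition 3.2.3: the data can be chosen so that every row of every layer performs gradient descent on a prescribed potential, times an explicit depth factor, almost independently of the other rows. The layers then form a system of weakly coupled maps, in the spirit of [8]. The cone and horseshoe arguments that we apply to it are classical [9], as is the link between the variation of iterates and entropy [12].

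## Chapter 2. ResNet model

This chapter fixes the model, which is that of [14] with $\alpha=1$ and activation $\tanh$. For data $(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$, $i=1,\dots,N$, the forward pass and the objective are

$$h^i_{k+1}=h^i_k+\frac1L\tanh(W_kh^i_k),\qquad h^i_0=x_i,\qquad J(W)=\frac1N\sum_{i=1}^N\ell(y_i,h^i_L).\tag{2.1}$$

Except in section 3.5, the loss is the mean squared error (MSE) $\ell(y,\widehat y)=\frac12\|y-\widehat y\|^2$. Norms of vectors and matrices are Euclidean, and $\log$ is the natural logarithm.

We write $W_{k,k+1}=W_{k+1}-W_k$ and, for $p\ge1$,

$$\|W\|_{p\text{-var}}=\sup_{k_0<\dots<k_r}\Big(\sum_{j}\|W_{k_{j+1}}-W_{k_j}\|^p\Big)^{1/p}.$$

This is the $p$-variation of the piecewise constant or piecewise linear interpolation of the weights.

### 2.1 Gradient Descent

The training rule is $W_k(t+1)=W_k(t)-\eta(t)\nabla_kJ(W(t))$. Back-propagation computes the vectors

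$$p^i_L=\nabla_{\widehat y}\ell(y_i,h^i_L),\qquad p^i_k=\Big(I+\frac1LW_k^\top\operatorname{diag}\operatorname{sech}^2(W_kh^i_k)\Big)p^i_{k+1}.\tag{2.2}$$

Let $w^m_k\in\mathbb R^d$ be the $m$-th row of $W_k$. A step with learning rate $\eta=\kappa L$ is

$$w^m_k\longmapsto w^m_k-\frac\kappa N\sum_{i=1}^N(p^i_{k+1})_m\operatorname{sech}^2(w^m_k\cdot h^i_k)\,h^i_k.\tag{2.3}$$

## Chapter 3. Weights irregularity

We first state the assumptions and derive the estimates on (2.3) that decouple the layers. We then choose a potential for which two gradient steps double an angle, and deduce the lower bounds. The last section contains the explicit example and can be read independently.

### 3.1 Data and initialization

**Assumption 3.1.1.** Let $\nu_0\in(0,1/(2e)]$.

(i) $\|x_i\|\le1$ and $\|y_i\|\le1$ for every $i$.

(ii) $\|W_k(0)\|\le1/L$ and $\|W_{k,k+1}(0)\|\le\nu_0/L$ for every $k$.

The zero initialization is allowed for every $\nu_0$. For $L\ge2$ these conditions imply [14, Assumption 3.1.1] with $\alpha=\gamma=\nu=1$. Both of our losses satisfy the gradient bound of [14, Assumption 3.3.2].

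### 3.2 Inference and gradient bounds

The first lemma is the Grönwall bound underlying [3, 11, 14]. We record it for comparison.

**Lemma 3.2.1.** *Under Assumption 3.1.1, suppose that $\|W_k(t)\|\le B$ for all $k$ and all $t\le T$. Then, with $C$ independent of $L$ and $T$,*

$$\|W(T)\|_{1\text{-var}}\le\min\Big\{2BL,\ 2\exp\Big(\frac CL\sum_{t<T}\eta(t)\Big)\Big\}.\tag{3.1}$$

*Proof.* The first bound is immediate. By (2.1) and (2.2), the vectors $h^i_k,p^i_k$ are bounded and have increments $O(1/L)$ in $k$. By (2.3), one step therefore multiplies $1+L\max_k\|W_{k,k+1}\|$ by at most $1+C\eta(t)/L$. □

From here to the end of section 3.4 we take $d=2$, and we set $\mathbf 1=(1,1)^\top$ and $\mathbf v=(1,-1)^\top$.

**Definition 3.2.2.** A *configuration* in $\Omega\subset\mathbb R^2$ is a family $u=(u^m_k)$ of points of $\Omega$, with $0\le k<L$ and $m\in\{1,2\}$. Put $\|u\|_1=\frac1L\sum_{k,m}\|u^m_k\|$. A family $E=(E^m_k)$ of functions of the configuration is *$\delta$-small on $\Omega$* if $\|E^m_k\|\le\delta$ and

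$$\|E^m_k(u)-E^m_j(\tilde u)\|\le\delta\Big(\|u^m_k-\tilde u^m_j\|+\frac{|k-j|}L+\|u-\tilde u\|_1\Big)\tag{3.2}$$

for all $j,k,m$ and all configurations $u,\tilde u$ in $\Omega$.

**Proposition 3.2.3 (Prescribed layer dynamics).** *Let $U\in C^\infty(\mathbb R^2)$, let $\delta>0$, and put $U_s(u)=e^{-2s\,u\cdot\mathbf 1}U(u)$. There exist $N$, $R>0$ and a nonempty open set of parameters $((x_i,y_i)_{i\le N},\kappa)$, with $\|x_i\|,\|y_i\|<1$, for which the following holds at every depth $L$.*

*(a) $\big\|\frac\kappa N\sum_i(y_i-x_i)x_i^\top-R\,\mathbf 1\mathbf v^\top\big\|\le\delta$.*

*(b) In the variables $u^m_k=w^m_k-R\mathbf v$, the step (2.3) reads*

$$u^m_k\longmapsto u^m_k-\nabla U_{k/L}(u^m_k)+E^m_k(u),$$

*where $E$ is $\delta$-small on the closed unit disc $\mathcal B$.*

*Proof.* For large $R$ the neurons will be saturated. The hidden states then hardly depend on $u$, while $\operatorname{sech}^2$ is close to an exponential.

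**Choice of the data.** The open set

$$X=\{x:\ \|x\|<1,\ \|x+\mathbf 1\|<1,\ 1<2\,\mathbf v\cdot x<5/4\}$$

contains $x_*=-\frac12\mathbf 1+0.3\,\mathbf v$. The functions $u\mapsto e^{-2u\cdot x}$, $x\in X$, span a dense subspace of $C^2(\mathcal B)$. Indeed, differentiating in $x$ shows that their closed span contains $e^{-2u\cdot x_*}$ times any polynomial. We can therefore fix

$$\widetilde U(u)=\sum_{i=1}^{N_0}c_ie^{-2u\cdot x_i},\qquad x_i\in X,$$

such that $(s,u)\mapsto\nabla U_s(u)-\nabla\widetilde U_s(u)$ has $C^1$ norm at most $\delta/4$ on $[0,1]\times\mathcal B$.

We add $K=6(1+2N_0)$ copies of each of the inputs $a_1=(3/4,0)^\top$ and $a_2=(0,-3/4)^\top$, so that $N=N_0+2K$. Put $\lambda_i=2\,\mathbf v\cdot x_i$. Then $\lambda_i\in(1,5/4)$ for $i\le N_0$, and $\lambda_i=3/2$ for the added inputs. For large $R$ define

$$\kappa=Ne^{5R/4},\qquad y_i=x_i+\big(1+\tfrac12c_ie^{(\lambda_i-5/4)R}\big)\mathbf 1\quad(i\le N_0).$$

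These labels have norm less than 1 when $R$ is large. The copies of $a_j$ receive the label $a_j+b_j$, where $b_1,b_2$ solve

$$K(b_1a_1^\top+b_2a_2^\top)=Re^{-5R/4}\mathbf 1\mathbf v^\top-\sum_{i\le N_0}(y_i-x_i)x_i^\top.$$

The right-hand side has norm at most $1+2N_0$. Hence $\|b_j\|\le2/9$, and these labels also have norm less than 1. With this choice the left-hand side of (a) vanishes.

In the rest of the proof, implied constants do not depend on $R$ or $L$.

**Bounds on the hidden states.** Let $u$ be a configuration in $\mathcal B$, and put

$$r_i=x_i+\mathbf 1-y_i,\qquad g^i_k=h^i_k-x_i-\tfrac kL\mathbf 1,\qquad q^i_k=p^i_{k+1}-r_i.$$

Since $\mathbf v\cdot\mathbf 1=0$, both coordinates of $W_kh^i_k$ are at least $R/2-5$ as long as $\|g^i_k\|\le1/R$. On that range, $1-\tanh$ and its first three derivatives are $O(e^{-R})$. Thus, in the recursion

$$g^i_{k+1}=g^i_k+\tfrac1L\big(\tanh(W_kh^i_k)-\mathbf 1\big),\qquad g^i_0=0,$$

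the bracket is $O(e^{-R})$, and its derivatives in $(u^1_k,u^2_k,g^i_k)$ are $O(Re^{-R})$. By induction $g^i_k=O(e^{-R})$, so the condition $\|g^i_k\|\le1/R$ persists.

Similarly, the matrix $W_k^\top\operatorname{diag}\operatorname{sech}^2(W_kh^i_k)$ in (2.2) and its derivatives in the same variables are $O(R^2e^{-R})$. The terminal value is $p^i_L=r_i+g^i_L$, with $\|r_i\|\le4$. We apply the discrete Grönwall inequality forward to $g$ and then backward to $q$. For $G_k=(g^i_k,q^i_k)_{i\le N}$ this gives

$$\|G_k(u)\|\le CR^2e^{-R},\qquad\|G_k(u)-G_j(\tilde u)\|\le CR^2e^{-R}\Big(\frac{|k-j|}L+\|u-\tilde u\|_1\Big).\tag{3.3}$$

**Bounds on the gradient.** The vector subtracted in (2.3) is $\Gamma_m(k/L,u^m_k,G_k)$, where

$$\Gamma_m(s,u,G)=\frac\kappa N\sum_i(r_i+q^i)_m\operatorname{sech}^2\big((R\mathbf v+u)\cdot(x_i+s\mathbf 1+g^i)\big)\,(x_i+s\mathbf 1+g^i).$$

At $G=0$ the argument of $\operatorname{sech}^2$ is $\lambda_iR/2+u\cdot(x_i+s\mathbf 1)$. As $a\to\infty$, we have $e^{2a}\operatorname{sech}^2(a+b)\to4e^{-2b}$, locally in $C^1$ with respect to $b$. Hence, as $R\to\infty$, the term with index $i\le N_0$ converges in $C^1([0,1]\times\mathcal B)$ to

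$$-2c_ie^{-2u\cdot(x_i+s\mathbf 1)}(x_i+s\mathbf 1).$$

The sum of these limits is $\nabla\widetilde U_s(u)$. The terms with $i>N_0$ are $O(e^{-R/4})$ in $C^1$. So for large $R$,

$$\|\Gamma_m(s,u,0)-\nabla U_s(u)\|_{C^1([0,1]\times\mathcal B)}<\delta/2.\tag{3.4}$$

For $\|G\|\le1/R$, all first and second derivatives of $\Gamma_m$ are $O(R^2e^{R/4})$. Consider $\Gamma_m(s,u,G)-\Gamma_m(s,u,0)$ for $\|G\|\le CR^2e^{-R}$. This difference and its derivatives in $(s,u)$ are $O(R^4e^{-3R/4})$, and its derivatives in $G$ are $O(R^2e^{R/4})$. By (3.3), its value at $(k/L,u^m_k,G_k)$ is an $O(R^4e^{-3R/4})$-small family. Together with (3.4), this proves (b) for large $R$.

**Openness.** The bound (3.3) and the last paragraph used only $\|x_i\|,\|y_i\|<1$, $\lambda_i>1$ and $\kappa<2Ne^{5R/4}$. For fixed $R$, the left-hand sides of (a) and (3.4) are continuous in the parameters and do not involve $L$. The conclusions therefore hold in a neighbourhood of the chosen parameters. □

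Part (a) ensures that the first step lands where part (b) applies, by the following lemma.

**Lemma 3.2.4 (First step).** *Under Assumption 3.1.1, with $\eta=\kappa L$,*

$$W_k(1)=W_k(0)+\frac\kappa N\sum_i(y_i-x_i)x_i^\top+S_k,\qquad S_k=O(L^{-1}),\quad S_{k+1}-S_k=O(L^{-2}).$$

*If two admissible initializations differ in a single entry, by an amount $b$, then their values of each $S_k$ differ by $O(|b|/L)$. The constants depend only on an upper bound for $\kappa$.*

*Proof.* The increments of $h^i_k$ and $p^i_k$ are $O(L^{-2})$. Thus $h^i_k=x_i+O(L^{-1})$ and $p^i_k=x_i-y_i+O(L^{-1})$. Moreover $\operatorname{sech}^2(w^m_k\cdot h^i_k)=1+O(L^{-2})$. Substituting in (2.3) gives the first claim.

Changing one entry by $b$ changes each $h^i_k$ and $p^i_k$ by $O(|b|/L)$, by Grönwall's inequality. The same holds for the factors $\operatorname{sech}^2$, whose derivative is $O(1/L)$ at the arguments involved. □

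### 3.3 Main irregularity result

For comparison, we restate the result of [14] in the present setting.

**Theorem 3.3.1** ([14, Theorem 3.3.3, Remark 3.3.5, Theorems 3.4.2 and 3.4.7]). *Under Assumption 3.1.1, let $\eta(t)\le L^{1-\rho}$ and $T_L\le Q\log L$, with $\rho,Q>0$ fixed. Then the weights $W(T_L)$ and their 1-variation are bounded uniformly in $L$. A subsequence of the linearly interpolated weights converges in $p$-variation, for $p>1$, to a path of finite 1-variation.*

For $c>0$, let $\mathcal N_c(t)$ be the number of indices $k$ with $\|W_{k,k+1}(t)\|\ge c$. Clearly $\|W(t)\|_{p\text{-var}}\ge c\,\mathcal N_c(t)^{1/p}$.

**Theorem 3.3.2.** *Let $d=2$ and let $\ell$ be the MSE. There exist $N$, a nonempty open set $\mathcal O$ of parameters $((x_i,y_i)_{i\le N},\kappa)$ with $\|x_i\|,\|y_i\|<1$, and constants $\nu_0,B,c,L_0>0$ with the following property. Take parameters in $\mathcal O$, a depth $L\ge L_0$, any initialization satisfying Assumption 3.1.1, and the constant learning rate $\eta=\kappa L$. Then:*

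*(i) $\|W_k(t)\|\le B$ for all $k$ and all $t\ge0$.*

*(ii) $\|W_{k,k+1}(t)\|\ge c\,(4/3)^t/L$ for all $k$ and all even $t$ with $2\le t\le2\log L$.*

*(iii) There is a step $T_L\le4\log L$ with $\mathcal N_c(T_L)\ge L/(2\log L)$. Consequently*

$$\|W(T_L)\|_{p\text{-var}}\ge c\Big(\frac L{2\log L}\Big)^{1/p}\qquad\text{for every }p\ge1,$$

*and no subsequence of the linearly interpolated weights $W(T_L)$ converges uniformly.*

The only hypothesis of Theorem 3.3.1 that is dropped here is the bound on the learning rate.

The proof uses two lemmas. From now on $\delta=10^{-3}$. We identify $\mathbb R^2$ with $\mathbb C$ by the linear isometry that sends $\mathbf v$ to $\sqrt2$ and $\mathbf 1$ to $\sqrt2\,\mathrm i$.

**Lemma 3.3.3 (Angle doubling).** *There exist $N$, a nonempty open set $\mathcal O$ of parameters with $\|x_i\|,\|y_i\|<1$, and constants $R,\nu_0,L_0>0$ and $\varepsilon\in(0,1/6]$ such that the following holds in the setting of Theorem 3.3.2. Write $w^m_k(t)=R\mathbf v+\varepsilon z^m_k(t)$. Then $|z^m_k(t)|\le6$ for all $t\ge1$, and*

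$$|z^m_k(1)|\le\delta,\qquad|z^m_{k+1}(1)-z^m_k(1)|\le\delta/L.\tag{3.5}$$

*Moreover, $z^m_k(2n+2)=4+\exp\xi^m_k(n)$ for all $n\ge0$, where $|\operatorname{Re}\xi^m_k(n)|\le1/4$ and*

$$\xi^m_k(0)=\log\Big(1+\frac{\mathrm ik}{10L}+z^m_k(1)\Big)+\hat e^m_k(z(1)),\tag{3.6}$$

$$\xi^m_k(n+1)=-2\mathrm i\operatorname{Im}\xi^m_k(n)+e^m_k(\xi(n)).\tag{3.7}$$

*The families $\hat e$ and $e$ do not depend on the initialization. They are $\delta$-small on $\{|z|\le\delta\}$ and on $\{|\operatorname{Re}\xi|\le1/4\}$ respectively.*

*Proof.* The maps $\zeta\mapsto\bar\zeta^2$ and $\zeta\mapsto\zeta/|\zeta|$ are the gradients of $\operatorname{Re}\zeta^3/3$ and $|\zeta|$. We place them on two disjoint annuli. Using cutoff functions, choose $\Psi\in C^\infty(\mathbb R^2)$ with

$$\nabla\Psi(z)=z+5\quad(|z|\le1),$$

$$\nabla\Psi(4+\zeta)=-4+\bar\zeta^2,\qquad\nabla\Psi(-4+\zeta)=4+\zeta/|\zeta|\qquad(1/2\le|\zeta|\le2).$$

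Let $\chi$ be smooth, equal to 1 near the disc $\{|z|\le1\}$ and to 0 near the two discs $\{|z\pm4|\le2\}$. Put $V(z)=|z|^2/2-\Psi(z)$ and define $U$ by

$$U(\varepsilon z)=\varepsilon^2V(z)+\frac{\varepsilon}{20\sqrt2}\chi(z).$$

On the three discs,

$$z-\varepsilon^{-1}\nabla U_s(\varepsilon z)=z-e^{-2s\varepsilon\,z\cdot\mathbf 1}\Big(\nabla V(z)-2s\varepsilon V(z)\mathbf 1-\frac{\mathrm is}{10}\chi(z)\Big).$$

As $\varepsilon\to0$, this converges to $\nabla\Psi(z)+\mathrm is\chi(z)/10$ in $C^1$ with respect to $(s,z)$.

Let $\delta_0\le\delta/2$ be a small absolute constant, specified below. Fix $\varepsilon\le1/6$ so that the $C^1$ distance is at most $\delta_0$. Apply Proposition 3.2.3 to $U$ with tolerance $\varepsilon\delta_0$ to obtain $N,R,\mathcal O$. For configurations in any one of the three discs, a gradient step is then

$$z^m_k\longmapsto\nabla\Psi(z^m_k)+\frac{\mathrm ik}{10L}\chi(z^m_k)+E^m_k(z),\qquad E\text{ is }2\delta_0\text{-small}.\tag{3.8}$$

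With $\nu_0=\varepsilon\delta/2$ and $L$ large, Lemma 3.2.4 and Proposition 3.2.3(a) give (3.5).

We use (3.8) in three situations: at points $z$ with $|z|\le\delta$, at $4+e^\xi$ with $|\operatorname{Re}\xi|\le1/4$, and at $-4+e^\xi$ with $|\operatorname{Re}\xi|\le\log2$. The images are $4+\varphi+E$, $-4+\varphi+E$ and $4+\varphi+E$, where respectively

$$\varphi=1+\frac{\mathrm ik}{10L}+z,\qquad\varphi=e^{2\bar\xi},\qquad\varphi=e^{\mathrm i\operatorname{Im}\xi}.$$

In each case $|\varphi|\ge1/2$. Both $\varphi$ and the change of variables $\xi\mapsto e^\xi$ are Lipschitz with absolute constants. Hence $\varphi+E=\varphi\exp\log(1+E/\varphi)$, where $\log(1+E/\varphi)$ is $C\delta_0$-small for an absolute constant $C$.

The first case gives (3.6). In logarithmic coordinates the other two are $\xi\mapsto2\bar\xi$ and $\xi\mapsto\mathrm i\operatorname{Im}\xi$, up to $C\delta_0$-small errors. For small $\delta_0$, the former sends $|\operatorname{Re}\xi|\le1/4$ into $|\operatorname{Re}\xi|\le\log2$, and the latter sends that strip back into the first. So the configuration alternates between the two annuli forever.

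The former map also increases the bracket in (3.2) by at most an absolute factor. The composition is therefore (3.7) with a $C'\delta_0$-small error, where $C'$ is absolute. It remains to take $\delta_0$ with $\max(C,C')\delta_0\le\delta$. □

The imaginary parts in (3.7) are real numbers and are not reduced modulo $2\pi$.

**Lemma 3.3.4 (Invariant cone).** *Let $\Delta,\Delta'\in\mathbb C$ and $\phi\ge0$ satisfy*

$$|\Delta|\le2|\operatorname{Im}\Delta|,\qquad\phi\le20|\operatorname{Im}\Delta|,\qquad|\Delta'+2\mathrm i\operatorname{Im}\Delta|\le\delta(|\Delta|+\phi).$$

*Then $|\Delta'|\le2|\operatorname{Im}\Delta'|$ and $1.9\,|\operatorname{Im}\Delta|\le|\operatorname{Im}\Delta'|\le2.1\,|\operatorname{Im}\Delta|$.*

*Proof.* The hypotheses give $|\Delta'+2\mathrm i\operatorname{Im}\Delta|\le0.022\,|\operatorname{Im}\Delta|$. □

*Proof of Theorem 3.3.2.* We take the constants of Lemma 3.3.3, enlarging $L_0$ when needed, and set $c=\varepsilon/100$.

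**Bound on the layers' norm.** Since $\varepsilon|z^m_k(t)|\le1$ for $t\ge1$, claim (i) holds with $B=2R+2$.

**Growth of the layers' increments.** Put $\Delta_k(n)=\xi^1_{k+1}(n)-\xi^1_k(n)$ and $\theta_k(n)=\operatorname{Im}\Delta_k(n)$. On the convex set $\{1+\mathrm is/10+z:\ s\in[0,1],\ |z|\le\delta\}$, the derivative of $\log$ is within $0.11$ of 1. By (3.5) and (3.6),

$$\Big|\Delta_k(0)-\frac{\mathrm i}{10L}\Big|\le\frac1{50L}.$$

By (3.7) and (3.2), Lemma 3.3.4 applies inductively with $\phi=1/L$. Thus $|\theta_k(n+1)|/|\theta_k(n)|\in[1.9,2.1]$ for every $n$, and

$$0.08\cdot\frac{1.9^n}L\le|\theta_k(n)|\le0.12\cdot\frac{2.1^n}L.\tag{3.9}$$

Two complex numbers of modulus at least $e^{-1/4}$ whose arguments differ by $\theta$ are at distance at least $2e^{-1/4}|\sin(\theta/2)|$. Hence

$$\|W_{k,k+1}(2n+2)\|\ge\frac\varepsilon3\operatorname{dist}(\theta_k(n),2\pi\mathbb Z).\tag{3.10}$$

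If $n\le\log L$, then $|\theta_k(n)|\le0.12$, so the distance in (3.10) equals $|\theta_k(n)|$. Since $(4/3)^2<1.9$, claim (ii) follows from (3.9).

**Increments of order one.** Let $n_k$ be the first $n$ with $|\theta_k(n)|\ge1$. Then $|\theta_k(n_k)|\le2.1$, so (3.10) gives $\|W_{k,k+1}(2n_k+2)\|\ge c$. By (3.9), $1\le n_k\le1.6\log L$ for large $L$. Some value $n$ is therefore shared by at least $(L-1)/(1.6\log L)$ indices $k$. Taking $T_L=2n+2$ proves the bounds in (iii).

Finally, the interpolated weights move by at least $c$ on an interval of length $O(1/L)$. No subsequence is equicontinuous, so none converges uniformly. □

### 3.4 Weights irregularity I

The factor $\log L$ in Theorem 3.3.2(iii) is lost because two layers that have separated may come close again. We do not know how to remove it for the zero initialization. For a random initialization, such returns cannot occupy almost all of the time.

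**Theorem 3.4.1.** *In the setting of Theorem 3.3.2, let the $4L$ entries of $W(0)$ be independent, with densities bounded by $AL$ for a constant $A$. Suppose that Assumption 3.1.1 holds almost surely. Then, with probability $1-O(L^{-1/8})$, there are at least $(\log L)/300$ steps $t\le4\log L$ at which $\mathcal N_c(t)\ge L/500$. At those steps,*

$$c\,(L/500)^{1/p}\le\|W(t)\|_{p\text{-var}}\le2B\,L^{1/p}\qquad\text{for every }p\ge1.$$

For example, the entries may be normal variables of standard deviation at least $1/L$, centred and truncated to $[-\nu_0/(4L),\nu_0/(4L)]$. Up to the constant, this is the random initialization used in [14, Chapter 4].

*Proof.* Let $n_*=\lfloor2\log L\rfloor$ and fix $k\le L-2$. We condition on all entries except the first entry $a$ of $w^1_k(0)$.

**Sensitivity to one entry.** Compare two admissible values $a\ne\tilde a$. Put $\tau=|a-\tilde a|/\varepsilon$ and $D^m_j(n)=\xi^m_j(n)-\tilde\xi^m_j(n)$.

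The first basis vector of $\mathbb R^2$ corresponds to $(1+\mathrm i)/\sqrt2$. By Lemma 3.2.4, the two values of $z^1_k(1)$ differ by $\pm\tau(1+\mathrm i)/\sqrt2+O(\tau/L)$. All other $z^m_j(1)$ differ by $O(\tau/L)$. By (3.6), for large $L$, the number $D^1_k(0)$ is within $0.12\tau$ of $\pm\tau(1+\mathrm i)/\sqrt2$. Hence

$$|\operatorname{Im}D^1_k(0)|\ge0.58\,\tau,\qquad|D^1_k(0)|\le2|\operatorname{Im}D^1_k(0)|,$$

and all other $D^m_j(0)$ are $O(\tau/L)$.

Let $\mu_n=\|D(n)\|_1+|D^1_{k+1}(n)|$. Then $\mu_0=O(\tau/L)$, and (3.7) gives $\mu_{n+1}\le(2+4\delta)\mu_n$. Since $(2.1/1.9)^{n_*}\le L^{1/4}$,

$$\mu_n\le CL^{-3/4}\,1.9^n\tau\qquad(n\le n_*).$$

Lemma 3.3.4 therefore applies inductively to $D^1_k(n)$ with $\phi=\|D(n)\|_1$. It gives $|\operatorname{Im}D^1_k(n)|\ge0.58\cdot1.9^n\tau$ for $n\le n_*$. Subtracting the contribution of layer $k+1$, we obtain

$$|\theta_k(n_*)-\tilde\theta_k(n_*)|\ge\frac{1.9^{n_*}}{2\varepsilon}\,|a-\tilde a|.$$

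So the admissible values of $a$ for which $\theta_k(n_*)$ lies in a given interval $I$ of length $2\pi$ form a set of diameter at most $4\pi\varepsilon\,1.9^{-n_*}$. Consequently

$$\mathbb P(\theta_k(n_*)\in I)\le4\pi\varepsilon AL\cdot1.9^{-n_*}.\tag{3.11}$$

**Counting itineraries.** Write $\theta_k(n)=2\pi j_n+\omega_n$ with $j_n\in\mathbb Z$ and $\omega_n\in(-\pi,\pi]$. Then $j_0=0$. By (3.7), $|\theta_k(n+1)+2\theta_k(n)|\le2\delta$, so

$$2\pi\,|j_{n+1}+2j_n|\le2|\omega_n|+\pi+2\delta.$$

Thus $j_{n+1}+2j_n\in\{-1,0,1\}$, and it vanishes whenever $|\omega_n|<1$.

Call $k$ *exceptional* if $|\omega_n|\ge1$ for fewer than $n_*/100$ of the indices $0\le n<n_*$. In that case $j_{n_*}$ belongs to a deterministic set of cardinality at most

$$\sum_{r\le n_*/100}\binom{n_*}r2^r\le(200e)^{n_*/100}\le e^{0.07n_*}.$$

Since $\log1.9>0.64$, the bound (3.11) shows that $k$ is exceptional with probability $O(Le^{-0.57n_*})=O(L^{-1/8})$.

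By Markov's inequality, with probability $1-O(L^{-1/8})$ at least half of the $L-1$ indices are not exceptional. On this event, (3.10) gives

$$\sum_{n<n_*}\mathcal N_c(2n+2)\ge\frac{(L-1)\,n_*}{200}.$$

Each term is at most $L-1$, so at least $n_*/400$ of the terms are at least $(L-1)/400$. This proves the lower bound. The upper bound follows from Theorem 3.3.2(i). □

**Remark 3.4.2.** Both bounds in (3.1) are now attained, up to constant factors and the constant in the exponent. The resources used also have the smallest possible order. By Lemma 3.2.1, bounded weights have 1-variation $L^{o(1)}$ after $O(\log L)$ steps of size $o(L)$, and also after $o(\log L)$ steps of size $O(L)$.

**Remark 3.4.3.** The restriction to $\alpha=1$ is needed for polynomial growth at the borderline rate. Let $\alpha\in(1/2,1)$ and $\beta=1-\alpha$, and suppose that the rescaled weights $L^\beta W_k(t)$ stay bounded. The argument of Lemma 3.2.1 (see [14, Lemma 3.2.4]) shows that $\Lambda=L^{1+\beta}\max_k\|W_{k,k+1}\|$ satisfies

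$$\Lambda(t+1)\le(1+C\eta L^{-\alpha})\Lambda(t)+C\eta L^{\beta-\alpha}.$$

If $\Lambda(0)=O(1)$ and $\eta=\kappa L^{\alpha-\beta}$, the rescaled 1-variation after $O(\log L)$ steps is therefore $O(\log L)$.

### 3.5 Weights irregularity II

The data of Theorem 3.3.2 come from a density argument, and the trained neurons are saturated. Since [14] allows general losses, we can also give an explicit example in which the network stays almost linear.

Let $d=1$ and let $\ell(y,\widehat y)=H(\widehat y-y)$ be the Huber loss, with $H(0)=0$ and $H'(r)=\max\{-\frac14,\min\{r,\frac14\}\}$. For a new parameter $\varepsilon>0$, take

$$x_1=x_2=\tfrac12-\tfrac34\varepsilon^2-3\varepsilon^3,\quad y_1=y_2=1,\qquad x_3=1,\quad y_3=0,\qquad\eta=\frac{16}\varepsilon L.\tag{3.12}$$

**Theorem 3.5.1.** *For every sufficiently small $\varepsilon>0$ there exist $t_0,L_0$ such that the following holds for $L\ge L_0$. Gradient descent on (3.12), started at $W(0)=0$, satisfies $|W_k(t)|\le3\varepsilon$ for all $k$ and $t$. For every $p\ge1$ and every even $t\in[t_0,\frac34\log L]$,*

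$$\|W(t)\|_{p\text{-var}}\ge2\varepsilon\cdot2^{(t-t_0)/(2p)}.$$

*At the largest such $t$, the right-hand side is at least $\varepsilon L^{1/(4p)}$.*

*Proof.* Write $W_k=\varepsilon u_k$ and assume $L\ge1/\varepsilon$. Implied constants are absolute.

**Expansion of one step.** Suppose that all $u_k$ lie in $I=[-2.3,1.3]$. For an input $x\in(0,1]$, let $M_{k+1}=\partial h_L/\partial h_{k+1}$. Taylor's formula gives

$$h_k=x\prod_{j<k}\Big(1+\frac{W_j}L\Big)\cdot\Big(1-\frac{x^2}{3L}\sum_{j<k}W_j^3+O(\varepsilon^4)\Big),$$

$$M_{k+1}=\prod_{j>k}\Big(1+\frac{W_j}L\Big)\cdot\Big(1-\frac{x^2}{L}\sum_{j>k}W_j^3+O(\varepsilon^4)\Big),$$

$$\operatorname{sech}^2(W_kh_k)=1-x^2W_k^2\Big(1+\frac2L\sum_{j<k}W_j\Big)+O(\varepsilon^4).$$

The derivative of the loss is exactly $-1/4$ at the first two data points and $1/4$ at the third. Also $1-2x_1=\frac34(2+8\varepsilon)\varepsilon^2$ and $1-2x_1^3=\frac34+O(\varepsilon^2)$. With $\bar u=\frac1L\sum_ju_j$, the step (2.3) becomes

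$$u_k\longmapsto u_k+(1+\varepsilon\bar u)(u_k^2-2-8\varepsilon)+\frac\varepsilon L\Big(2u_k^2\sum_{j<k}u_j+\frac13\sum_{j<k}u_j^3+\sum_{j>k}u_j^3\Big)+O(\varepsilon^2).\tag{3.13}$$

The right-hand side is $f(u_k)+O(\varepsilon)$, where $f(u)=u^2+u-2$. The image $f(I)=[-2.25,0.99]$ lies in the interior of $I$. So all $u_k(t)$ stay in $I$, which proves the bound on the weights.

**Bound on the layers' increments.** Regard the exact step (2.3) as a function of $u_k$, with the values $h^i_k,p^i_{k+1}$ frozen. On $I$ its derivative is

$$1+\tfrac83u(1-2x_1^3)+O(\varepsilon)=1+2u+O(\varepsilon),$$

which has modulus at most $3.7$. The frozen values change by $O(1/L)$ from one layer to the next. Therefore $|u_{k+1}(t)-u_k(t)|\le C_\varepsilon3.7^t/L$. Since $\frac34\log3.7<1$, for large $L$ we have

$$|u_{k+1}(t)-u_k(t)|\le\varepsilon\qquad\text{for all }k\text{ and all }t\le\tfrac34\log L.\tag{3.14}$$

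Put $g=f\circ f$, so that $g(u)=(u^2+u)(u^2+u-3)$. There is an absolute constant $C_1$ such that, for $u\in I$,

$$|u_k(t)-u|\le\varepsilon\quad\Longrightarrow\quad|u_k(t+2)-g(u)|\le C_1\varepsilon.\tag{3.15}$$

**Separation of the layers.** The map $f$ exchanges $0$ and $-2$. Suppose that $u_k=\varepsilon a_k$ for all $k$, with $a_k=O(1)$. Two applications of (3.13) give successively

$$-2+\varepsilon(a_k-8)+O(\varepsilon^2),\qquad\varepsilon\Big(-3a_k+4-\frac{32k}{3L}\Big)+O(\varepsilon^2).$$

Fix $n_0$ with $3^{n_0}\ge4C_1+2$. Starting from zero and iterating $n_0$ times, we find

$$u_k(2n_0)=\varepsilon\big(1-(-3)^{n_0}\big)\Big(1-\frac{8k}{3L}\Big)+O(\varepsilon^2).$$

Say that the layers *span* $[a,b]$ if $\min_ku_k\le a$ and $\max_ku_k\ge b$. The first and last layers show that, at step $2n_0$, they span $[-4C_1\varepsilon,4C_1\varepsilon]$.

For $0<r\le1/2$ we have $g(-r)\ge3r/2$ and $g(r)\le-3r/2$. Suppose that the layers span $[-r,r]$ with $4C_1\varepsilon\le r\le1/2$. By (3.14), there are layers within $\varepsilon$ of $r$ and of $-r$. By (3.15), two steps later the layers span $[-5r/4,5r/4]$. After a number of steps depending only on $\varepsilon$, they therefore span $[-1/2,1/2]$. Now

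$$g(-\tfrac32)=g(\tfrac12)=-\tfrac{27}{16}<-\tfrac32,\qquad g(-\tfrac12)=\tfrac{13}{16}>\tfrac12.\tag{3.16}$$

Hence, at an even step $t_0=t_0(\varepsilon)$, the layers span $[-3/2,1/2]$.

**Doubling of the crossings.** A *crossing* is an interval of layers with value at most $-3/2$ at one end and at least $1/2$ at the other. There is one at step $t_0$.

By (3.14), every crossing contains three layers, in monotone order, whose values are within $\varepsilon$ of $-3/2$, $-1/2$ and $1/2$. By (3.15) and (3.16), two steps later these layers delimit two crossings with disjoint interiors, both inside the original one.

At an even step $t\in[t_0,\frac34\log L]$ there are thus at least $2^{(t-t_0)/2}$ crossings with disjoint interiors. Across each of them $W$ changes by at least $2\varepsilon$, which gives the bound on the $p$-variation. The last claim follows from $\frac38\log2>\frac14$. □
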